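\documentclass[aps,pre,notitlepage,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ks}{\kappa_*}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{The large $k$ threshold of local algorithms for the bicoloring of random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the bicoloring of a random $k$-uniform hypergraph with $\alpha=\kappa\,2^{k-1}\ln k/k$ hyperedges per vertex. For large $k$ its clustering and rigidity transitions both occur at $\kappa=1$. We determine the threshold of local algorithms on this scale, and find that it lies strictly higher. Randomized local algorithms, of any radius independent of the number of vertices, can reduce the fraction of monochromatic hyperedges to $o(2^{-k})$ as $k\to\infty$ if $\kappa<\ks$, and cannot if $\kappa>\ks$. The constant $\ks$ is given by an explicit differential equation. We prove $\ks\ge\sqrt{3/2}$, and a numerical integration gives $\ks\approx1.33$. Local algorithms that use the two colors equally often fail for every $\kappa>1$. The main step reduces an arbitrary local algorithm to a three-dimensional control problem, whose threshold we compute exactly. For $\kappa<\ks$ and $k$ large enough, a repair step also yields a proper bicoloring in polynomial time with high probability.
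\end{abstract}

\maketitle

\section{Introduction}

A proper bicoloring of a $k$-uniform hypergraph gives a spin $\pm1$ to each of its $N$ vertices so that no hyperedge is monochromatic. With about $\alpha N$ hyperedges drawn at random this is one of the standard random constraint satisfaction problems. For large $k$ it has solutions with high probability (w.h.p., meaning with probability tending to one as $N\to\infty$) up to $\alpha\sim2^{k-1}\ln2$~\cite{AM}. Efficient algorithms are only known at far lower densities.

The structure of typical solutions changes on the scale
\beq
\alpha=\kappa\,\frac{2^{k-1}}{k}\ln k\ .
\label{scale}
\eeq
Achlioptas and Coja-Oghlan~\cite{AC} proved that for $\kappa>1$ and $k$ large the set of solutions shatters into exponentially many separated pieces, and that most variables of a typical solution are rigid. The associated reconstruction problem on trees also has its threshold at $\kappa=1$~\cite{MRT}. Budzynski and Semerjian~\cite{BS} carried the expansion of this clustering threshold to third order by non-rigorous methods, obtaining $\frac{2^{k-1}}{k}(\ln k+\ln\ln k+\gamma_{\rm d})$ with $\gamma_{\rm d}\approx0.871$. The analogous expansion for $k$-SAT has recently been proved~\cite{WYYZ}.

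Much of the interest in this transition comes from the proposal that it is a barrier for algorithms~\cite{AC}. The bicoloring algorithm of~\cite{AKKT} works up to densities of order $2^k/k$ (see~\cite{RK} for a recent account), and for $k$-SAT the algorithm of Coja-Oghlan~\cite{Fix} reaches the analogue of $\kappa=1$. The question behind~\cite{BS} was whether one can go further at large $k$ by aiming at atypical solutions, as biased measures allow at small $k$~\cite{BRS}. The biases studied afterwards in~\cite{BS2}, which respect the spin-flip symmetry, only move the third-order constant, to about $0.977$. Impossibility results have been obtained for closely related models: for sequential local algorithms on not-all-equal $k$-SAT a factor $\ln k$ above clustering~\cite{GS2}, and for low-degree algorithms on $k$-SAT a factor $4.911$ above it~\cite{BH}.

In this paper we settle the question at leading order for local algorithms. These decide the color of a vertex from a neighborhood whose radius does not grow with $N$, and include any fixed number of parallel rounds of message passing, decimation or Monte Carlo updates. We count such an algorithm as successful if it violates a fraction $o(2^{-k})$ of the constraints, that is, a vanishing part of those violated by a random coloring. The threshold is then a constant $\ks\approx1.33$, defined in Eq.~(\ref{ode}). It is reached by a greedy sweep that treats the two colors asymmetrically, and some asymmetry is necessary for every $\kappa>1$. The output of the sweep can be turned into a proper bicoloring in polynomial time.

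Most of the work goes into proving that no local algorithm does better. We show that any successful local coloring can be viewed as the end of a sequence of small steps, each of which obeys the same constraint as a greedy step. We then prove that no ordering of greedy steps, in either direction, improves on a single sweep. Running an algorithm on partially resampled randomness and applying a first moment bound is an idea of Gamarnik and Sudan~\cite{GS} and of Rahman and Vir\'ag~\cite{RV}. The use of tree-shaped families of outputs, and of many continuations of one partial output to constrain a single step, is due to Huang and Sellke~\cite{HS} in the setting of dense spin glasses. Their Gaussian methods do not apply on the scale (\ref{scale}), where the threshold depends on large deviations of Poisson variables. The monotone flips of our sweep and the final repair by a matching are adapted from~\cite{Fix}.

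Section~\ref{sec_def} defines $\ks$ and states the results, and Section~\ref{sec_sweep} analyzes the sweep. In Section~\ref{sec_limit} we take the large $k$ limit of an arbitrary local algorithm and obtain a reduced problem that no longer involves $k$. That problem is solved in Section~\ref{sec_solution}, and Section~\ref{sec_conclu} lists open questions. The repair step is treated in the Appendix.

\section{Definitions and main results}
\label{sec_def}

\subsection{Local algorithms}

We write $L=\ln k$ and take $\alpha$ as in (\ref{scale}). The hypergraph has a Poisson number of hyperedges, of mean $\alpha N$, which are independent uniform $k$-subsets of the vertices. The limit $N\to\infty$ is always taken first. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the subsequent limit $k\to\infty$.

Give the vertices i.i.d. random marks. A \emph{local labeling} assigns to each vertex $u$ a label $Y_u$ in a finite set, through a measurable function of the isomorphism class of the marked ball of radius $R$ around $u$. The function, the radius and the law of the marks may depend on $k$ and $\alpha$, but not on $N$. A \emph{local coloring} is a local labeling with labels $\pm1$.

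The ball around a typical vertex converges to that of a Galton-Watson hypertree, in which each vertex has ${\rm Po}(\alpha k)$ descending hyperedges. The ball around a typical hyperedge converges to that of a root hyperedge $e$ with an independent such hypertree attached to each of its vertices. By the usual law of large numbers for local statistics, the empirical laws of the labels on vertices and on hyperedges converge in probability to the corresponding laws on these trees. Probabilities refer to the trees unless $N$ is mentioned. We define
\beq
e_k(\kappa)=2^{k-1}\inf_\sigma\ \PP(e\text{ is monochromatic under }\sigma)\ ,
\label{def_e}
\eeq
where $\sigma$ runs over local colorings of all radii. A uniformly random coloring gives the value $1$. We call $\sigma$ \emph{balanced} if $\PP(\sigma_u=+1)=1/2$.

\subsection{The constant $\ks$ and an analytic lower bound}

Let $g(r)=r\ln r-r+1$ be the rate function of the Poisson law. We look for functions $v(a)>0$ and $r(a)>1$ of $a\in(0,1)$ such that, with a dot denoting $a\,{\rm d}/{\rm d}a$,
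\beq
\dot v=-r\,v\ ,\qquad a+v\,g(r)=1\ ,\qquad \lim_{a\to1}r(a)=\infty\ ,
\qquad\text{and we set}\quad \ks^2=\lim_{a\to0}a\,v(a)\ .
\label{ode}
\eeq

\begin{lemma}\label{lem_ode}
There is a unique such pair $(v,r)$. With $\rho=\ln r$ and $\xi=1-1/r$ it satisfies:

(i) $\rho/2\le\dot\rho\le r-1-\rho/2$.

(ii) The limit $\ks^2$ exists in $(0,\infty)$ and $av<\ks^2$. The ratio $\xi^2/a$ is bounded, and $rv\to0$ as $a\to1$.

(iii) The function $E=\ks^2\xi/a-(r-1)v$ obeys $E\ge2-a/2$. In particular $\ks^2\ge3/2$.
\end{lemma}

\begin{proof}
Substituting $v=(1-a)/g(r)$ turns the system into
\beq
\dot\rho=\frac{g(r)}{\rho}\left(1-\frac{a}{r(1-a)}\right)\ .
\label{ode_rho}
\eeq
The quantity $I=\int_\rho^\infty t\,{\rm d}t/g(e^t)$ satisfies $\dot I=-1+\frac{a}{r(1-a)}$. For two solutions $r_1<r_2$ the difference $I_1-I_2$ is thus positive and increasing, so it cannot vanish as $a\to1$. This proves uniqueness.

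On the curve $\bar r=\frac{1+a}{1-a}$ the right side of (\ref{ode_rho}) equals $\frac{g(r)}\rho\frac{r+1}{2r}$. This is smaller than the slope $\frac{r^2-1}{2r}$ of $\ln\bar r$, because $g(r)<\rho(r-1)$. The solution through $(a_0,\bar r(a_0))$ therefore stays above $\bar r$ for $a<a_0$, and it extends to $(0,a_0]$ since $v\ge v(a_0)$ there. These solutions increase with $a_0$. They remain locally bounded, because $g(r)\le r^2$ gives $-\dot v\ge\sqrt{v(1-a)}$, hence $\sqrt{v(a)}\ge\frac12\int_a^{a_0}\sqrt{1-t}\,{\rm d}t$. Their limit as $a_0\to1$ is the required solution, and it satisfies $r\ge\bar r$.

For (i), we have $\dot\rho\le g(r)/\rho=r-(r-1)/\rho\le r-1-\rho/2$. In the other direction $r\ge\bar r$ gives
\[
\dot\rho\ge\frac{g(r)}{\rho}\,\frac{r+1}{2r}=\frac{\rho e^\rho+\rho-2\sinh\rho}{2\rho}\ge\frac\rho2\ ,
\]
by comparison of power series. Hence $\rho=O(\sqrt a)$ as $a\to0$. The derivative of $\ln(av)$ with respect to $\ln a$ is $1-r$, which is negative and integrable at $a=0$. Together with $rv=(1-a)r/g(r)$ this proves (ii).

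For (iii) put $\zeta=a/\xi$, which lies in $(0,1)$ since $r\ge\bar r$. As $\dot\xi/\xi=\dot\rho/(r-1)\in(0,1)$, both $\xi$ and $\zeta$ increase with $a$. Also $\zeta\to0$ as $a\to0$, because $g(r)\sim a/\ks^2$. We have $\zeta E=\ks^2-avr$, and differentiation gives
\beq
\zeta E=\int_0^\zeta\chi\,{\rm d}\zeta'\ ,\qquad
\chi=v(r-1)^2=\frac{2(1-\zeta\xi)}{G(\xi)}\ ,\qquad
G(\xi)=\frac{2g(r)}{(r-1)^2}=1-\sum_{j\ge1}\frac{2\xi^j}{(j+1)(j+2)}\ .
\label{chi}
\eeq
Since $(j+1)(j+2)\le3\cdot2^j$, we have $G\le\frac{1-5\xi/6}{1-\xi/2}\le1-\xi/3\le1$. At fixed $\xi$ the expression $2(1-\zeta\xi)/G(\xi)$ is affine in $\zeta$. At $\zeta=0,\frac13,\frac56,1$ it is at least $2,\,2,\,2-\xi,\,2-2\xi$ respectively. So $2-\chi\le\xi M(\zeta)$, where $M$ is the piecewise linear function with values $0,0,1,2$ at these four points. This function is convex, vanishes at $0$ and has integral $1/2$, so $\int_0^\zeta M\le\zeta^2/2$. Using the monotonicity of $\xi$ we get $\zeta(2-E)\le\xi\zeta^2/2$, that is $E\ge2-a/2$. Finally $E\to\ks^2$ as $a\to1$.
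\end{proof}

A coarse numerical integration of (\ref{ode}) gives $\ks\approx1.33$. This value is not used in any proof.

\subsection{Statement of the results}

\begin{theorem}\label{th_main}
(i) If $0<\kappa<\ks$, then $e_k(\kappa)\to0$ as $k\to\infty$.

(ii) If $\kappa>\ks$, then $\liminf_{k\to\infty}e_k(\kappa)>0$.

(iii) If the infimum in (\ref{def_e}) is restricted to balanced colorings, its $\liminf$ is positive for every $\kappa>1$.
\end{theorem}

\begin{theorem}\label{th_exact}
Let $0<\kappa<\ks$. For every fixed $k\ge k_0(\kappa)$, a randomized algorithm running in time polynomial in $N$ finds w.h.p. a proper bicoloring of the random hypergraph of density (\ref{scale}).
\end{theorem}

\section{A local algorithm for $\kappa<\ks$}
\label{sec_sweep}

\subsection{The sweep}

We first explain where (\ref{ode}) comes from. Start from a random coloring with a small excess of $+$ spins, and only flip spins from $+$ to $-$. Suppose that a typical $+$ vertex lies in $vL$ hyperedges that are entirely $+$, and in $aL$ hyperedges whose other vertices are all $-$. We flip vertices that have $rvL$ hyperedges of the first kind and none of the second. Their density is about $k^{-a-vg(r)}$, and a density of order $1/k$ is needed, which gives $a+vg(r)=1$. Flipping them increases $\ln a$, and decreases $\ln v$ at $r$ times the same rate. The random starting point has $av\approx\kappa^2$.

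We now fix $\kappa<\ks$ and put $\gamma=\kappa/\ks<1$, $\delta=L^{-10}$ and $J=\lceil20\ln L/\delta\rceil$. For $0\le j\le J$ let $v_j=L^{10}e^{-j\delta}$, let $a_j$ solve $v(a_j)=v_j$, and let $r_j=r(a_j)$. Define $V_j,\theta_j,c_j,\Delta_j$ and $\mu_j$ by
\[
V_j=\gamma Lv_j=\alpha k\,c_j^{k-1}\ ,\qquad
\theta_j=\lceil r_jV_j\rceil\ ,\qquad
\Delta_j=(c_j-c_{j+1})\frac{V_j}{\theta_j}\ ,\qquad
\mu_j=1-c_0+\sum_{i<j}\Delta_i\ .
\]
The vertices are split independently into classes. A vertex is put in $S_0$ with probability $\mu_0$, in each of $P_0,\dots,P_{J-1}$ with probability $w=1/(JL)$, and otherwise in $Q$. Initially the vertices of $S_0$ are $-$ and all others are $+$.

At stage $j=0,\dots,J-1$ the vertices of $P_j$ are examined simultaneously. A hyperedge \emph{blocks} one of its vertices if it meets $S_0$ and all its other vertices are currently $-$. A vertex of $P_j$ is \emph{eligible} if it is not blocked and lies in exactly $\theta_j$ hyperedges that are entirely $+$. Each eligible vertex is flipped independently, with a probability chosen so that a vertex of $P_j$ has total probability $\Delta_j/w$ of being flipped. We check below that this choice is possible. The result is a local coloring.

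\subsection{Evolution of the monochromatic hyperedges}

We have $(2c_j)^{k-1}=v_j/\ks$, so $2k(c_j-c_{j+1})=\delta(1+O(\ln L/k))$ and $k(2\mu_0-1)=\ln(a_0/\ks)+o(1)$. The sum $\sum_{i<j}\delta/r_i$ is a Riemann sum of a monotone function, and by (\ref{ode}) it is within $\delta$ of $\ln(a_j/a_0)$. Hence
\[
k(2\mu_j-1)\le\ln(a_j/\ks)+o(1)
\]
uniformly in $j$. Equality holds up to $o(1)$ as long as $v_j\ge1$, since the rounding in $\theta_j$ is then a relative error $O(1/L)$. It follows that
\beq
\alpha k\,\mu_j^{k-1}\le(\gamma+o(1))\,a_jL\ ,\qquad \mu_J=\tfrac12+O(1/k)\ .
\label{mu}
\eeq

A vertex of $P_j$ is $+$ until stage $j$, so the branches of the hypertree at this vertex evolve independently until then. Its numbers of entirely $+$ hyperedges and of blocking hyperedges are therefore independent Poisson variables. We claim that the first has mean $V_j$ and that the second has mean at most $\alpha k\mu_j^{k-1}$.

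Assume this for all stages $i<j$. If a hyperedge is entirely $+$ at the start of stage $i$, each of its vertices in $P_i$ sees $1+{\rm Po}(V_i)$ such hyperedges. These vertices are flipped independently, each with probability
\[
\frac{\Delta_i}{w}\,\frac{\PP({\rm Po}(V_i)=\theta_i-1)}{\PP({\rm Po}(V_i)=\theta_i)}=\frac{c_i-c_{i+1}}{w}\ .
\]
Averaging over their classes, the $k-1$ other vertices of a hyperedge at a vertex of $P_j$ are all $+$ before stage $j$ with probability $c_j^{k-1}$. This gives the mean $V_j$. A hyperedge that meets $S_0$ has no influence on the process as long as it contains two $+$ vertices. Until then its vertices evolve as independent roots, each of which is $-$ before stage $j$ with probability $\mu_j$. This gives the second part of the claim.

By Stirling's formula $\PP({\rm Po}(V_j)=\theta_j)\ge e^{-V_jg(r_j)}L^{-O(1)}$, since $\theta_j$ and $1/V_j$ are at most $L^{O(1)}$. Moreover $V_jg(r_j)=\gamma(1-a_j)L$. With (\ref{mu}), a vertex of $P_j$ is eligible with probability at least $k^{-\gamma-o(1)}$. This exceeds $\Delta_j/w\le k^{-1+o(1)}$, so stage $j$ is well defined and the induction continues.

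We can now count the monochromatic hyperedges per vertex at the end. The entirely $+$ ones contribute $\alpha c_J^k=O(L^{-9}/k)$. An entirely $-$ hyperedge is contained in $S_0$, or is contained in $P=\bigcup_jP_j$, or meets $S_0$ and had at least two vertices flipped in the stage that completed it. These three cases contribute at most
\[
\alpha\mu_0^k+\alpha L^{-k}+\alpha\sum_jk^2\Delta_j^2\,\mu_J^{k-2}=O(L^{-9}\ln L/k)\ .
\]
The total is less than $1/(kL^8)$ for large $k$. Thus $e_k(\kappa)=O(L^{-9})$, which proves Theorem~\ref{th_main}(i).

\section{The large $k$ limit of an arbitrary local algorithm}
\label{sec_limit}

\subsection{The reduced problem}

A \emph{state} is a quadruple $(a,b,x,y)$ with $a,b>0$, $ab=\kappa^2$ and $x,y\ge0$. In units of $NL/2k$, the variables $x$ and $y$ will count entirely $+$ and entirely $-$ hyperedges. The variables $b$ and $a$ are the values of these two counts for a random coloring with the same magnetization.

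A \emph{step} from $(a,b,x,y)$ to $(a',b',x',y')$ is given by two numbers $s_-,s_+\ge0$, which count the spins turned to $-$ and to $+$ in units of $N/2k$. Its length is $s=s_-+s_+$. We require that $a'=ae^{s_--s_+}$ and that, for all $\rho,\lambda\ge0$,
\beq
\rho(x'-x)+\lambda(y'-y)\ge-s
+s_-\left[ae^{-s}(1-e^{-\lambda})-x(e^\rho-1)\right]
+s_+\left[be^{-s}(1-e^{-\rho})-y(e^\lambda-1)\right]\ .
\label{step}
\eeq
This is the Legendre transform of the greedy constraint: the Poisson large deviation cost of the flipped vertices is at most $\ln k$ per vertex.

\begin{proposition}\label{prop}
Let $0<\kappa<\kappa_0$ and suppose that $\liminf_k e_k(\kappa_0)=0$. Then for all $\Lambda>0$ and $\delta\in(0,1/4)$ there is a finite sequence of states, joined by steps of length at most $\delta$, with the following properties.

(a) The last state has $x=y=0$. If the hypothesis holds with balanced colorings, it also has $a=b$.

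(b) Every state satisfies $\rho x\ge b\xi-b\xi^2/2-16$ and $\rho y\ge a\xi-a\xi^2/2-16$ for all $\rho\ge0$, where $\xi=1-e^{-\rho}$.

(c) The total length is at most $\Lambda+1$. Either it is at least $\Lambda$, or the first state has $x\ge b$ and $y\ge a$.
\end{proposition}

The rest of this section proves the proposition. We work along a sequence $k\to\infty$ with local colorings $\sigma$ that leave a fraction $o(2^{-k})$ of the hyperedges monochromatic. Implicit constants may depend on $\kappa,\kappa_0,\Lambda,\delta,\rho$ and $\lambda$. They never depend on the radius of $\sigma$.

We first make sure that $\sigma$ really uses its marks. Declare each hyperedge real with probability $\kappa/\kappa_0$, and virtual otherwise. The real component of the root is a hypertree of parameter $\kappa$. The pieces hanging from its vertices through virtual hyperedges are i.i.d., so they can be included in the marks. In this way $\sigma$ becomes a local coloring at parameter $\kappa$, with unchanged laws on vertices and on hyperedges. Moreover
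\beq
\E\,{\rm Var}(\sigma_u\,|\,\text{real hypertree})\ge(1-\kappa/\kappa_0)\,{\rm Var}(\sigma_u)\ .
\label{variance}
\eeq
Indeed, on $N$ vertices the real hypergraph is obtained by disclosing the multiplicity of each $k$-subset with probability $\kappa/\kappa_0$. By the Efron-Stein decomposition, this explains at most a fraction $\kappa/\kappa_0$ of the variance of any function of the hypergraph. The bound passes to the local limit. From now on the parameter is $\kappa$.

\subsection{Two entropy inequalities}

Attach to each vertex $u$ an independent uniform variable $T_u\in[0,1]$. Let $\F_t$ be generated by the hypertree, all the $T_u$, and the marks of the vertices with $T_u>t$. A \emph{$t$-copy} of a labeling is obtained by resampling the other marks. Finite families of copies are local labelings, with enlarged marks.

Let $Y$ be a local labeling whose law at a vertex is $\pi$, with Shannon entropy $H(\pi)$. For a quantity $f$ attached to the root hyperedge, and a locally defined set $A$ of vertices, we use the units
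\[
\langle f\rangle=\kappa2^k\,\E f\ ,\qquad
h(Y)=\frac{2k}{L}H(\pi)\ ,\qquad
|A|=2k\,\PP(u\in A)\ .
\]
Conditional entropies are normalized in the same way. If $f$ depends only on the $k$ labels of the hyperedge, we put $\langle f\rangle_0=\kappa2^k\int f\,{\rm d}\pi^{\otimes k}$. Note that $\kappa2^k=2k\alpha/L$, and that
\beq
h(\ind_A)\le|A|+2/L\ .
\label{hA}
\eeq

\begin{lemma}\label{lem_entropy}
For every local labeling $Y$, every symmetric real function $f$ of $k$ labels and every $t$,
\begin{align}
\langle f\rangle-\langle e^f-1\rangle_0&\le h(Y)\ ,\label{FM}\\
\Big\langle\sum_{u\in e}H(Y_u|\F_t)-H(Y_e|\F_t)\Big\rangle&\le h(Y|\F_t)\ .\label{TC}
\end{align}
\end{lemma}

These are versions of the entropy inequalities for local processes on trees, see for instance~\cite{BaSz}.

\begin{proof}
On $N$ vertices there are about $e^{NH(\pi)}$ labelings with empirical law close to $\pi$. For each of them $\E\exp\sum_ef$ is about $\exp(\alpha N\int(e^f-1)\,{\rm d}\pi^{\otimes k})$, with arbitrarily small errors in both exponential rates. Markov's inequality and a union bound give (\ref{FM}).

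For (\ref{TC}) we again work on $N$ vertices, and condition on $\F_t$. Order the hidden marks $\omega_w$, and put $I_w(X)=I(\omega_w;X\,|\,\omega_{w'},\,w'<w)$, so that $H(X)=\sum_wI_w(X)$. Note that $I_w(Y_u)=0$ unless $w$ is within distance $R$ of $u$. Consider the hyperedges $e$ whose neighborhood of radius $2R+2$ is acyclic, and let $u(e,w)$ be the vertex of $e$ nearest to $w$. Since $I_w(Y_e)\ge I_w(Y_{u(e,w)})$,
\[
\sum_{u\in e}H(Y_u)-H(Y_e)\le\sum_w\ \sum_{u\in e,\ u\ne u(e,w)}I_w(Y_u)\ .
\]
A nonzero term $I_w(Y_u)$ occurs for at most one $e$, the first hyperedge on the path from $u$ to $w$. The sum over $e$ is thus at most $\sum_uH(Y_u)$. We take expectations, divide by $N$ and let $N\to\infty$.
\end{proof}

For a coloring $\tau$ with $p=\PP(\tau_u=+1)$ we set $b=\kappa(2p)^k$ and $a=\kappa(2-2p)^k$. Applying (\ref{FM}) to $\sigma$ with $f=-\ind(\text{monochromatic})$ gives $a+b=O(k)$. Hence
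\beq
p=\tfrac12+O(L/k)\ ,\qquad ab=\kappa^2+o(1)\ .
\label{phalf}
\eeq
The same holds for every coloring that differs from $\sigma$ on a set of size $O(1)$.

\subsection{Undoing the last decisions}
\label{sec_chain}

Let $z_\tau(t)$ be the size of the set where $\tau$ differs from a $t$-copy of itself. It is a nondecreasing function with $z_\tau(0)=0$. It is also continuous, because a short interval is unlikely to contain any $T_u$ from the ball around the root. By (\ref{variance}), $z_\sigma(1)$ is of order $k$. We can therefore fix $t_*$ with
\[
z_\sigma(t_*)=L^4\ ,
\]
and we write $\F_*=\F_{t_*}$. All the colorings defined in this subsection differ from $\sigma$ on a set of size $O(1)$, so they have $z_\tau(t_*)=L^4+O(1)$.

We build a chain of colorings backwards from $\sigma$, in rounds. Let $\tau$ be the current coloring, initially $\sigma$. Given $\F_t$, let $c_u$ be the more likely value of $\tau_u$ (taken to be $+1$ in case of a tie), and let $q_u\le1/2$ be the probability of the other value. Put
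\[
D(t)=\{u:\ \tau_u\ne c_u,\ q_u\le L^{-6}\}\ .
\]
The size $|D(t)|$ vanishes at $t=0$ and is continuous, for the same reason as $z_\tau$. Let $t$ be the first time at which $|D(t)|=\delta$ or $z_\tau(t)=\sqrt L$. Then $t<t_*$, and
\[
2k\,\E q_u\le\sqrt L\ ,\qquad 2k\,\E\left[q_u\ind(q_u\le L^{-6})\right]\le\delta\ .
\]
The sum of $\ve\,|\{\ve<q_u\le L^{-6}\}|$ over all powers of two $\ve$ is at most $2\delta$, and $|\{q_u>L^{-6}\}|\le L^{13/2}$. So there is $\ve\in[L^{-9},L^{-8}]$ for which the set $U=\{q_u>\ve\}$ satisfies
\beq
\ve\,|U|=O(1/\ln L)\ .
\label{U}
\eeq
We define three local colorings.
\begin{itemize}
\item $\bar\tau$ equals $c$ where $q_u\le\ve$, and $\tau$ elsewhere.
\item $\tau^\circ$ equals $c$ where $q_u\le L^{-6}$, and $\tau$ elsewhere.
\item $\tilde\tau$ is obtained from $\tau^\circ$ by flipping each vertex with $\ve<q_u\le L^{-6}$ independently with probability $q_u$, using new coins.
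\end{itemize}
If $z_\tau(t)=\sqrt L$, we add the step $\bar\tau\to\tau$ to the chain and \emph{stop early}. Otherwise we add the two steps $\tau^\circ\to\bar\tau\to\tau$, which together flip a set of size $\delta$, and we start a new round from $\tau^\circ$. We perform at most $\lceil\Lambda/\delta\rceil$ rounds. Let $\CC$ be the list of the colorings of the chain, together with the $\tilde\tau$ of the complete rounds. The length of this list is bounded.

The two steps of a round need different arguments. In $\bar\tau\to\tau$ the flips are so unlikely that many $t$-copies flip almost disjoint sets. In $\tau^\circ\to\bar\tau$ the flips have so little entropy that they behave like the independent flips of $\tilde\tau$.

Both arguments use the following bounds. The set $\{\bar\tau\ne c\}$ is a subset of $U$ of relative density at least $\ve$. Therefore
\beq
h(\bar\tau|\F_t)\le h(\bar\tau|c,\ind_U)\le\frac{2k}{L}\,\E q_u\,\ln(e/\ve)=o(1)\ .
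\label{soft}
\eeq
Let $\bar\tau^1,\dots,\bar\tau^K$ be $t$-copies of $\bar\tau$, independent given $\F_t$. Describing $c$ and $U$ first, and using (\ref{hA}), (\ref{U}) and (\ref{soft}), we get
\beq
h(\bar\tau^1,\dots,\bar\tau^K|\bar\tau^1)=o(K)\qquad\text{for}\quad K=\left\lfloor\frac1{\ve\sqrt{\ln L}}\right\rfloor\in[L^7,L^9]\ .
\label{softK}
\eeq

\subsection{Removing the bulk entropy}

Inequality (\ref{FM}) is not directly useful, since a single coloring already has $h$ of order $k/L$. We spread this entropy over many distant copies. To do so we must discard the hyperedges that are monochromatic in several of them.

For a hyperedge $e$ and a threshold $\theta>0$ define
\[
P_e=\max_{\tau\in\CC}\PP(e\text{ is monochromatic under }\tau\,|\,\F_*)\ ,\qquad
X(\theta)=\sum_{\tau\in\CC}\big\langle\ind(e\text{ is monochromatic under }\tau,\ P_e\le\theta)\big\rangle\ .
\]
By (\ref{phalf}) and (\ref{FM}) with $f=\ind(\text{monochromatic})$, we have $X(1)\le k^{O(1)}$. So there is an integer $1\le j\le L^2$ such that $\theta=k^{-4j}$ satisfies
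\beq
1+X(k^4\theta)\le(1+O(1/L))\,(1+X(\theta))\ .
\label{band}
\eeq
We fix this $\theta$ and write $X=X(\theta)$. We call $e$ \emph{light} if $P_e\le\theta$, which is an $\F_*$-measurable property. For $\tau\in\CC$ we set
\[
x=\langle\ind(e\text{ is light and entirely }+)\rangle\ ,\qquad
y=\langle\ind(e\text{ is light and entirely }-)\rangle\ .
\]

\begin{lemma}\label{lem_local}
Let $Y=(\tau^1,\dots,\tau^K)$ be a local labeling made of $K\in[L^5,L^{10}]$ colorings, each of which has, given $\F_*$, the law of a member of $\CC$. Let $f$ be a symmetric function of the labels of a hyperedge, such that $|f|$ is at most a constant times the number of indices $i$ for which it is monochromatic under $\tau^i$. Then
\[
\langle f\,\ind(\text{\rm light})\rangle-\langle e^f-1\rangle_0\le h(Y|\tau^1)+o(K)\,(1+X)\ .
\]
\end{lemma}

\begin{proof}
A \emph{block} consists of $Y$ and of one $t_*$-copy of each member of $\CC$. Take $n=k^{4j-2}$ blocks that are i.i.d. given $\F_*$. Say that a block \emph{sees} a hyperedge if it is monochromatic under one of the colorings of the block. If exactly one block sees $e$, let $F$ be the value of $f$ in that block, and otherwise let $F=0$. We apply (\ref{FM}) to $F$ and divide by $n$.

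Every coloring in a block differs from $\sigma$ on a set of size $O(L^4)$. The entropy per block is thus at most $h(\sigma)/n+O(L^4)+h(Y|\tau^1)$. The first two terms are $o(K)$, since $n\ge k^2$.

Next, $\langle F\rangle/n=\langle f\,(1-R_e)^{n-1}\rangle$, where $R_e\in[P_e,kP_e]$ is the probability given $\F_*$ that a block sees $e$. The factor $(1-R_e)^{n-1}$ is at least $1-1/k$ if $e$ is light, and at most $e^{-k^2/2}$ if $P_e>k^4\theta$. By (\ref{band}) the remaining hyperedges contribute $O(K/L)(1+X)$. Hence $\langle F\rangle/n=\langle f\,\ind(\text{light})\rangle+o(K)(1+X)$.

Finally, since $e^f-1\ge-1$,
\[
\langle e^F-1\rangle_0/n\le\langle e^f-1\rangle_0+n\,\langle\ind(\text{blocks 1 and 2 both see }e)\rangle_0\ .
\]
The conditional marginals of the members of $\CC$ given $\F_*$ are within $O(1/k)$ of those of $\sigma$ in mean. So two colorings from different blocks take any prescribed pair of values at a vertex with probability at most $\frac12-\frac{L^4}{4k}+O(L/k)$. The last term is therefore $O(nK^2e^{-L^4/3})$, which tends to zero because $n=e^{O(L^3)}$.
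\end{proof}

\subsection{Evolution along the chain}

For each round we consider two families of $K$ pairs $(\tau_{\rm o}^i,\tau_{\rm n}^i)$ of an old and a new coloring.
\begin{itemize}
\item In the first, the pairs are $t$-copies of $(\bar\tau,\tau)$, independent given $\F_t$, with $K$ as in (\ref{softK}).
\item In the second, used only in complete rounds, $K=\lceil L^5\rceil$. All the old colorings equal $\tau^\circ$, and the new ones are versions of $\tilde\tau$ made with independent coins.
\end{itemize}
Both families have the following structure at a vertex. There is a random $q\ge0$, with $Kq=o(1)$ uniformly, which vanishes unless all the old colors agree. Given $q$ and the old colors, the $K$ events $\tau_{\rm n}^i\ne\tau_{\rm o}^i$ are independent with probability $q$. All $2K$ colors agree with probability $1-o(1)$.

Let $s_-$ and $s_+$ be the sizes of the sets turned to $-$ and to $+$ in one pair, and let $s=s_-+s_+$. By (\ref{hA}) and (\ref{softK}), the labeling $Y$ formed by the whole family has
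\beq
h(Y|\tau_{\rm o}^1)\le K(s+o(1))\ .
\label{budget}
\eeq

Let $A_{\rm o}^i$ and $A_{\rm n}^i$ be the indicators that $e$ is entirely $+$ under $\tau_{\rm o}^i$ and $\tau_{\rm n}^i$. We use the test function $f=f_++f_-$, where
\[
f_+=\sum_{i=1}^K\left[\rho\,(A_{\rm o}^i-A_{\rm n}^i)-\nu A_{\rm o}^i\right]\ ,\qquad
\nu=(1+o(1))\,s_-(e^\rho-1)\ .
\]
The $o(1)$ term is specified below. The function $f_-$ is defined in the same way with the colors exchanged and $\lambda$ in place of $\rho$. We evaluate $\langle e^{f_+}-1\rangle_0$ by conditioning on the old colors of the $k$ independent vertices. Let $I=\{i:A_{\rm o}^i=1\}$.

Suppose that $I$ has $m\ge1$ elements. Then $f_++\nu m$ is at most $\rho$ times the number of flips made on $e$ by the pairs $i\in I$. Only vertices whose old colors are all $+$ can flip, and for them the conditional mean of $q$ is $(1+o(1))s_-/k$. Each of them contributes to the exponential moment a factor
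\[
\E\,(1+q(e^\rho-1))^m\le1+(1+o(1))\,\frac{m\,s_-(e^\rho-1)}{k}\ ,
\]
uniformly in $m\le K$. Taking this $o(1)$ in the definition of $\nu$, the conditional mean of $e^{f_+}$ is at most $1$.

If $I$ is empty then $f_+\le0$, and $f_+\le-\rho$ as soon as some $A_{\rm n}^i=1$. Consider the event that one vertex is turned to $+$ in pair $i$ and in no other pair, while the other $k-1$ vertices are $+$ in both colorings of pair $i$. These $K$ events are disjoint. Each of them implies that $I$ is empty and that $A_{\rm n}^i=1$, and has weight $(1+o(1))\,s_+be^{-s_-}$ under $\langle\cdot\rangle_0$, where $b$ refers to the old coloring. Altogether
\[
\langle e^{f_+}-1\rangle_0\le-(1-o(1))\,K\,s_+\,be^{-s}(1-e^{-\rho})\ .
\]

The same computation applies to $f_-$. The functions $f_+$ and $f_-$ can both be nonzero only if the $2K$ colors disagree at each of the $k$ vertices. This event has weight $2^ko(1)^k$, while $|f_\pm|=O(L^9)$. Hence $\langle e^f-1\rangle_0$ is the sum of the two contributions up to $o(1)$.

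Lemma~\ref{lem_local} and (\ref{budget}) now give inequality (\ref{step}) for $\bar\tau\to\tau$ and for $\tau^\circ\to\tilde\tau$. At finite $k$ it holds with an additive error $o(1+X)$, and with factors $1-o(1)$ in front of $a$ and $b$.

It remains to compare $\tilde\tau$ with $\bar\tau$. They have the same law at a vertex, hence the same $a$ and $b$. Given $\F_t$, the law of $\tilde\tau$ on $e$ is obtained from that of $\bar\tau$ by making some coordinates independent of all the others. The relative entropy of the law of $\bar\tau$ with respect to that of $\tilde\tau$ is then at most $\sum_{u\in e}H(\bar\tau_u|\F_t)-H(\bar\tau_e|\F_t)$. Relative entropy dominates the squared Hellinger distance, and being light is $\F_t$-measurable. So (\ref{TC}) and (\ref{soft}) give
\beq
\left(\sqrt{x(\tilde\tau)}-\sqrt{x(\bar\tau)}\right)^2\le h(\bar\tau|\F_t)=o(1)\ ,
\label{hell}
\eeq
and likewise for $y$.

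We can now bound $X$. With $\rho=\lambda=1$ the step inequality gives $x+y\le2(x'+y')+1+o(1+X)$. The coloring $\sigma$ has $x+y=o(1)$, and the chain has boundedly many steps. Going backwards along it with the help of (\ref{hell}), we find $X\le O(1)+o(X)$. Therefore $X=O(1)$, and all the errors $o(1+X)$ are $o(1)$.

\subsection{The initial condition}

Let $\tau^1,\dots,\tau^K$ be copies of one coloring of the chain, as in Lemma~\ref{lem_local}, and let $A^i$ indicate that $e$ is entirely $+$ under $\tau^i$. If $\tau^i$ and $\tau^j$ differ on a set of size $z_{ij}$, they are both $+$ at a vertex with probability $p-z_{ij}/4k$. Thus $\langle A^iA^j\rangle_0\le be^{-z_{ij}/4}$. For $f=-\rho\sum_iA^i$ and $\xi=1-e^{-\rho}$ we have $e^f\le1-\xi\sum_iA^i+\xi^2\sum_{i<j}A^iA^j$. Lemma~\ref{lem_local} gives
\beq
\rho x\ge b\xi-\frac{\Sigma}{2}\,b\xi^2-\frac1K\,h(\tau^1,\dots,\tau^K|\tau^1)-o(1)\ ,\qquad
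\Sigma=\max_i\sum_{j\ne i}e^{-z_{ij}/4}\ .
\label{lower}
\eeq
The same holds with $(a,y)$ in place of $(b,x)$. We use this bound twice.

For any coloring $\tau$ of the chain, choose $K=2^d\in[L^5,2L^5]$ and times $t_1<\dots<t_d<t_*$ with $z_\tau(t_m)=8m$. Index the copies by the leaves of a binary tree of height $d$. Resample the marks along the tree, so that two leaves whose last common ancestor has height $m$ are $t_m$-copies of each other. Then $\Sigma\le\sum_m2^{m-1}e^{-2m}<1$. Describing each leaf from the previous one and using (\ref{hA}), the entropy per copy is at most $\sum_m8m\,2^{-m}+o(1)\le16+o(1)$. This gives property (b) up to $o(1)$. Applied to $\sigma$, it also shows that $a$ and $b$ are bounded, for $\sigma$ and hence along the whole chain.

If the construction stopped early, we apply (\ref{lower}) to the copies of $\bar\tau$ in (\ref{softK}). They differ pairwise on sets of size at least $\sqrt L-2\delta$, so $\Sigma=o(1)$. Their entropy per copy is also $o(1)$. Thus $\rho x\ge b(1-e^{-\rho})-o(1)$ for every fixed $\rho$, and likewise for $(a,y)$.

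Finally we pass to a subsequence of $k$ along which the number of steps is constant, and all the variables $a,b,x,y,s_\pm$ converge. None of them depends on $\rho$ or $\lambda$, so the limits satisfy (\ref{step}) and (b) for all values of these parameters. The relations $ab=\kappa^2$ and $a'=ae^{s_--s_+}$ follow from (\ref{phalf}), and (a) is the assumption on $\sigma$. In the case of an early stop, letting $\rho\to0$ gives $x\ge b$ and $y\ge a$ in the first state. Otherwise the total length is $\delta\lceil\Lambda/\delta\rceil\ge\Lambda$. This proves Proposition~\ref{prop}.

\section{The solution of the reduced problem}
\label{sec_solution}

\subsection{The last step}

Consider a sequence given by Proposition~\ref{prop}. Taking $(\rho,\lambda)=(1,0)$ and $(0,1)$ in (\ref{step}) gives
\beq
x\le\frac{x'+s}{1-2s}\ ,\qquad y\le\frac{y'+s}{1-2s}\ .
\label{back}
\eeq
In particular a step of length zero that ends at $x'=y'=0$ does not change the state. By (c) there must therefore be a step of positive length. The last such step has $x'=y'=0$ and $x,y\le2\delta$. Applying (\ref{step}) to it with $e^\rho=e^\lambda=\delta^{-1/2}$, we find that the last state satisfies
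\beq
\min(a,b)\le e^{2\delta}\,\frac{1+2\sqrt\delta}{1-\sqrt\delta}\ .
\label{last}
\eeq
For balanced colorings $a=b=\kappa$. Letting $\delta\to0$ gives $\kappa\le1$ for every $\kappa<\kappa_0$, which proves Theorem~\ref{th_main}(iii).

\subsection{A Lyapunov function}

To prove Theorem~\ref{th_main}(ii) we must exclude every schedule of steps. This includes schedules that create entirely $-$ hyperedges and remove them later by flips in the other direction. We account for these hyperedges with the concave nondecreasing function
\[
\varphi(\eta)=\frac12\ln(1+2\eta)+\eta\ln\left(1+\frac1{2\eta}\right)\quad\text{for }0<\eta<\frac12\ ,\qquad
\varphi(\eta)=\ln2\quad\text{for }\eta\ge\frac12\ .
\]

\begin{lemma}\label{lem_phi}
Let $\lambda$ be the right derivative of $\varphi$ at $\eta>0$, and let $\psi=\varphi-\eta\lambda$. Then
\[
\psi+\frac\varphi2\ge e^{-\lambda}\ ,\qquad
\psi-\frac\varphi2+\eta(e^\lambda-1)\le\frac12\ .
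\]
\end{lemma}

\begin{proof}
For $\eta\ge1/2$ these read $\frac32\ln2\ge1$ and $\ln2\le1$. For $w=2\eta<1$ we have $\lambda=\ln(1+1/w)$ and $\psi=\frac12\ln(1+w)$. Using $\ln(1+t)\ge\frac{2t}{2+t}$,
\[
\psi+\frac\varphi2=\frac34\ln(1+w)+\frac w4\ln\left(1+\frac1w\right)\ge\frac{w(7w+5)}{2(2+w)(2w+1)}\ge\frac w{1+w}=e^{-\lambda}\ .
\]
Also $\eta(e^\lambda-1)=1/2$, and $4(\psi-\varphi/2)=(1-w)\ln(1+w)+w\ln w\le(1-w)w+w(w-1)=0$.
\end{proof}

Suppose now that $\liminf_ke_k(\kappa_0)=0$ for some $\kappa_0>\ks$. Choose $\kappa\in(\ks,\kappa_0)$ and put $\beta=\ks/\kappa<1$. We multiply all the variables $a,b,x,y$ of Proposition~\ref{prop} by $\beta$. Then $ab=\ks^2$, and (\ref{step}) holds with its first term $-s$ replaced by $-\beta s$. Properties (a), (b), (c) and (\ref{back}) remain true.

In the last state, (b) with $\rho\to\infty$ gives $a,b\le32$. Exchanging the colors if necessary and using (\ref{last}), we may assume for small $\delta$ that this state has $\frac1{32}\le a\le\frac{1+\beta}2$.

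From now on $v,r,\rho,\xi$ and $E$ are the functions of $a$ from Lemma~\ref{lem_ode}. For a state with $a<1$ we define
\beq
\Psi=\rho(a)\,\big(x-v(a)\big)+a\,\varphi\left(\frac ya+\ve\right)\ .
\label{Psi}
\eeq
Choose $c>0$ such that $\rho v\ge2c$ on $[\frac1{32},\frac{1+\beta}2]$. Then choose $\ve>0$ such that $\varphi(\ve)\le c$ and $\ve\ln(1+\frac1{2\ve})\le\frac{1-\beta}2$. The last state has $\Psi\le-c$.

There are two lower bounds on $\Psi$. If $x\ge b$ then $\Psi>0$, because $b=\ks^2/a>v$. For any state of the sequence with $a<1$, property (b) and $\rho\le r-1$ give
\beq
\Psi\ge E-\frac{\ks^2\xi^2}{2a}-16\ge-C_1\ ,
\label{Psi_low}
\eeq
where $C_1$ is an absolute constant by Lemma~\ref{lem_ode}. We fix $\Lambda=4C_1/(1-\beta)$.

\subsection{The determination of the threshold}

We claim that the following holds if $\delta$ is small enough. If a step of the sequence ends in a state with $a'<1$ and $\Psi'\le-c$, then it starts from a state with $a<1$ and
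\beq
\Psi\le\Psi'-\frac{1-\beta}4\,s\ .
\label{decrease}
\eeq

The condition $\Psi'\le-c$ implies $\rho(a')v(a')\ge c$. Since $\rho v\to0$ as $a\to1$, this keeps $a'$ away from $1$, and also $a$ when $\delta$ is small. Moreover $a,a'\ge e^{-\Lambda-1}/32$. So both lie in a compact subset of $(0,1)$ that does not depend on $\delta$. In this subsection $O(\cdot)$ refers to $s\to0$, with constants that depend only on $\beta$, $\ve$ and $\Lambda$.

Let $\lambda$ and $\psi$ be as in Lemma~\ref{lem_phi} at the point $\eta=y'/a'+\ve$. By concavity, $a\varphi(y/a+\ve)\le a(\psi+\ve\lambda)+\lambda y$, with equality at $(a',y')$. We have $0\le x'\le v(a')$, and $\rho rv=1-a+(r-1)v$ by (\ref{ode}). Expanding in $\ln(a'/a)=s_--s_+$, we obtain
\[
\Psi'-\Psi\ge\rho(a)(x'-x)+\lambda(y'-y)
+(s_--s_+)\left[\dot\rho\,(x'-v)+1-a'+(r-1)v+a'(\psi+\ve\lambda)\right]-O(s^2)\ .
\]
Here and below, functions written without an argument are evaluated at $a'$.

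We bound the first two terms by (\ref{step}), with the parameters $\rho(a)$ and $\lambda$. By (\ref{back}) we have $x\le x'+O(s)$. If $\lambda>0$ then $y'\le a'\eta\le1/2$, so $y\le a'\eta+O(s)$. If $\lambda=0$ then $y$ does not appear. Collecting terms gives $\Psi'-\Psi\ge s_-T_-+s_+T_+-O(s^2)$, with
\begin{align*}
T_-&=1-\beta+(r-1-\dot\rho)(v-x')+a'\left(\psi-e^{-\lambda}\right)\ ,\\
T_+&=1-\beta-\ve\lambda+(E-2)+\dot\rho\,(v-x')+a'\left(1-\psi-\eta(e^\lambda-1)\right)\ .
\end{align*}

Since $\Psi'\le0$, we have $\rho\,(v-x')\ge a'\varphi(\eta)$. By Lemma~\ref{lem_ode}(i), each of the two terms containing $v-x'$ is then at least $a'\varphi(\eta)/2$. The first inequality of Lemma~\ref{lem_phi} gives $T_-\ge1-\beta$. The second one and Lemma~\ref{lem_ode}(iii) give
\[
T_+\ge1-\beta-\ve\lambda+E-2+\frac{a'}2\ge\frac{1-\beta}2\ .
\]
For $\delta$ small the term $O(s^2)$ is at most $(1-\beta)s/4$, and (\ref{decrease}) follows.

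We apply (\ref{decrease}) backwards along the whole sequence. The first state has $a<1$ and $\Psi<0$, so it does not satisfy $x\ge b$. By (c) the total length is at least $\Lambda$. The first state then has $\Psi\le-c-(1-\beta)\Lambda/4<-C_1$, which contradicts (\ref{Psi_low}). This completes the proof of Theorem~\ref{th_main}.

\section{Conclusions and perspectives}
\label{sec_conclu}

At leading order in large $k$, local algorithms find almost proper bicolorings of random hypergraphs exactly up to $\ks\,2^{k-1}\ln k/k$. Aiming at atypical solutions thus gains a constant factor over the clustering threshold, and this factor is now known. The gain is not available to balanced local algorithms, although a magnetization of order $1/k$ is enough to obtain it.

Several questions remain. The impossibility result covers only local algorithms. The tree structure enters through (\ref{TC}), and a substitute for this inequality would be a first step towards low-degree polynomials. We have not treated $\kappa=\ks$, nor the lower order terms of the threshold, which would be the algorithmic counterpart of the expansion in~\cite{BS}. Our estimates need very large $k$ and say nothing about the values accessible to simulations. Finally, the sweep is not an equilibrium process. It would be interesting to know whether a biased Gibbs measure in the spirit of~\cite{BRS,BS2}, but without spin-flip symmetry, can remain unclustered for some $\kappa>1$.

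\appendix

\section{From almost proper to proper bicolorings}

We prove Theorem~\ref{th_exact}. Here we work on $N$ vertices, and $|\cdot|$ denotes cardinality. Run the sweep of Section~\ref{sec_sweep} and let $S$ be the final set of $-$ vertices, so that $S_0\subset S\subset S_0\cup P$. As in~\cite{Fix}, we erase the colors of a small set $Z$ and reassign them with a matching.

\emph{What the sweep has seen.} Call a $k$-subset \emph{exceptional} if it has at least $k/4$ vertices in $P$. Call it \emph{old} if it is exceptional, or disjoint from $S_0$, or disjoint from $Q$. The sweep depends only on old hyperedges. We condition on them, on the classes and on the coins. The other hyperedges then form two independent Poisson families: $H^-$ contains those with more than $k/2$ vertices in $S_0$, and $H^+$ contains the rest.

Let $Z_0$ be the union of the exceptional hyperedges. Their number per vertex is at most $\alpha2^kL^{-k/4}$ in the limit, and each meets $\alpha k^2$ other hyperedges on average. So w.h.p. the sum of $|Z_0|$, of the number of old hyperedges meeting $Z_0$, and of the number of monochromatic hyperedges is at most $n_1=2N/(kL^8)$.

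\emph{The procedure.} Given a set $Z$, a hyperedge is \emph{saturated} if it has at least $k/4$ vertices in $Z$. It is \emph{endangered} if its vertices outside $Z$ all have the same color. A vertex of $Q\setminus Z$ is \emph{free} if no hyperedge of $H^-$ has it as its only vertex outside $S\cup Z$.

Start from $Z=Z_0$. As long as there is an untreated, unsaturated, endangered hyperedge $e$, treat the first one as follows. Add to $Z$, one at a time, four vertices of $e\setminus(Z\cup P)$, choosing a free vertex whenever there is one. There are more than $k/2$ candidates at the start, since exceptional hyperedges are saturated. We interrupt the procedure if $|Z|$ reaches $n_0=\lfloor N/(kL^2)\rfloor$.

The treated hyperedges are of three kinds.
\begin{itemize}
\item An old one is monochromatic or meets $Z_0$. Indeed its vertices outside $P$ all have the same color, at least one of them is outside $Z$, and $Z\cap P\subset Z_0$.
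\item One from $H^-$ has a vertex in $S_0\setminus Z$. So it is contained in $S\cup Z$, and its four vertices are taken in $S_0$.
\item One from $H^+$ has a vertex in $Q\setminus Z$. So it satisfies $e\cap S\subset Z$, and its four vertices are taken in $Q$.
\end{itemize}

\emph{The procedure is not interrupted.} Fix $\gamma'\in(\gamma,1)$ and let $n_2=40L^2n_1$. We use three properties, each of which holds w.h.p.

(1) For every $Z$ with $|Z|\le n_0$, at most $n_1$ hyperedges of $H^+$ satisfy $e\cap S\subset Z$ and contain no free vertex. To see this, fix $Z$. The vertices of $Q\setminus Z$ are free independently, with probability at least $k^{-\gamma-o(1)}$ by (\ref{mu}). So there are at least $k^{-\gamma'}N$ free vertices, except with probability $\exp(-k^{-\gamma'}N)$. Given $H^-$, the number of hyperedges in question is then Poisson with mean at most $N\exp(-k^{1-\gamma'})$. It exceeds $n_1$ with probability at most $\exp(-n_1k^{1-\gamma'}/2)$. Both bounds survive a union over the at most $e^{2Ln_0}$ choices of $Z$.

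(2) For every $Z$ with $|Z\cap S|\le n_2$, only $O(Ln_2)$ hyperedges of $H^+$ satisfy $e\cap S\subset Z$. Such a hyperedge meets $S_0$, so it contains a vertex of $Z\cap S$. By (\ref{mu}) their number is Poisson with mean $O(Ln_2)$. There are at most $e^{2Ln_2}$ choices of $Z\cap S$, and a Chernoff bound concludes.

(3) Suppose that $m$ vertices outside $S$ have entered $Z$ without being free, counting all those of $Z_0\setminus S$. Then at most $L^2m+N/k^2$ hyperedges of $H^-$ are contained in $S\cup Z$. Indeed none is contained in $S$. Add the vertices of $Z$ one at a time. Adding $u\notin S$ creates $d_u$ such hyperedges, where $d_u$ is the current number of hyperedges of $H^-$ whose only vertex outside $S\cup Z$ is $u$. This number is zero for a free vertex. The procedure reads only the hyperedges of $H^-$ with at most one vertex outside $S\cup Z$, so we may expose them as $Z$ grows. The families of $k$-subsets exposed for different $u$ are disjoint, and each has total intensity at most $L$ by (\ref{mu}). Reading the counts from independent unit-rate Poisson processes, one for each vertex, we get $d_u\le\bar d_u$ with $\bar d_u$ i.i.d. ${\rm Po}(L)$. Since $\E(\bar d_u-L^2)_+\le k\,2^{-L^2}$, w.h.p. $\sum_u(\bar d_u-L^2)_+\le N/k^2$.

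Apply these properties to the set $Z$ at the moment when the procedure ends or is interrupted. The set of free vertices only shrinks as $Z$ grows, so (1) and the bound on old hyperedges give $m\le8n_1$. By (3), at most $9L^2n_1$ hyperedges of $H^-$ have been treated, and so $|Z\cap S|\le n_2$. By (2), $|Z|=O(L^3n_1)$, which is less than $n_0$ for large $k$. The procedure therefore ends without interruption.

\emph{The matching.} W.h.p., for every set $B$ with $|B|=j\le N/k$, at most $j/4$ hyperedges have $k/4$ or more vertices in $B$. Indeed their number is Poisson with mean at most $N4^k(j/N)^{k/4}$. The expected number of sets violating the statement is thus at most
\[
\sum_{1\le j\le N/k}\left[4e^5\,4^k\,(j/N)^{k/4-5}\right]^{j/4}\le\sum_{1\le j\le N/k}(j/N)^j\ ,
\]
which tends to zero with $N$. Hence any $n$ saturated hyperedges cover at least $4n$ vertices of $Z$. The same is true of any $n$ treated hyperedges, by construction. Any family of $n$ hyperedges of these two kinds therefore covers at least $2n$ vertices of $Z$.

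By Hall's theorem each saturated or treated hyperedge can be given two of its vertices in $Z$, with no vertex used twice. Such an assignment is found in polynomial time by bipartite matching. We give opposite colors to the two vertices of each pair. Every other hyperedge is not endangered, so it already has both colors outside $Z$. The resulting bicoloring is proper.

\end{document}
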